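\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Self-Synchronization in the Presence of Propagation Delays:\\
A Short Proof Through a Single Resolvent Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of a theorem of Scutari,
Barbarossa and Pescosolido on linearly coupled integrators with constant
inputs, nonnegative weights and constant, link-dependent delays. The theorem
says that the state derivatives reach a consensus, for all inputs and initial
conditions, exactly when the underlying digraph is quasi-strongly connected. It
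also gives the consensus value, the nodes that contribute to it, and the
exponential convergence rate. Our proof separates convergence from
connectivity. One diagonal dominance inequality, followed by Laplace inversion,
shows that the derivatives converge at the stated rate on every digraph. The
remaining assertions follow from a minimum principle on the graph. We use
neither Perron--Frobenius theory nor the expansion theorems for delay
equations, and we never compute the multiplicity of an eigenvalue or of a
characteristic root. The argument also covers vector observations with
symmetric positive definite weight matrices.
\end{abstract}

\section{Introduction and Motivations}

A sensor network with no fusion center can compute a weighted average of its
measurements by letting each node integrate its own datum while being pulled
toward the states of its neighbors. Scutari, Barbarossa and Pescosolido
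\cite[Theorem 1]{SBP} determined when this mechanism works if every link has
its own weight and its own delay. Agreement on the state derivatives is
guaranteed precisely when some node can reach all the others. The common value
has a closed form, and the convergence rate is set by the rightmost nonzero
root of the characteristic function $p(s)$.

The proof in \cite{SBP} fills three appendices. It puts the Laplacian in block
triangular form through the condensation digraph, and it imports results on the
multiplicity of the zero eigenvalue and on the positivity of left eigenvectors.
It then constructs a synchronized state, proves that the deviations from it are
bounded, locates the roots of $p$ through the subharmonicity of a spectral
radius, and applies an expansion theorem of Bellman and Cooke \cite{BC}.

Other treatments of delayed consensus follow two main lines. In the time domain,
one shows that the range of the states shrinks; see Moreau \cite{Moreau},
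Proskurnikov and Calafiore \cite{PC} and, for a simple argument with all-to-all
coupling, Haskovec \cite{Haskovec}. These methods tolerate variable weights,
but they do not identify the convergence rate with a root of $p$. In the
frequency domain, used already by Lee and Spong \cite{LS}, the simplest argument
known to us, and the closest to ours, is due to Atay \cite[Section 5]{Atay16}
(see also \cite{Atay13}). It concerns a system without inputs, with one delay
distribution for all the links, and it assumes that zero is a simple eigenvalue
of the Laplacian. Ger\v{s}gorin's theorem locates the nonzero roots. The root at
zero is shown to be simple by combining Jacobi's formula, a lemma on the adjugate
of the Laplacian, and the nonnegativity of a stationary distribution.
Convergence is then taken from the general theory of delay equations, and the
limit from a conserved quantity. To recover the theorem of \cite{SBP} along this
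route, one must still relate the Laplacian spectrum and the support of its left
null vector to the digraph.

In both \cite{SBP} and \cite{Atay16}, convergence is thus made to depend on zero
being a simple \emph{root of the determinant} of the characteristic matrix
$M(s)$. This property depends on the topology, which is why spectral graph
theory has to come first. Our starting point is that convergence needs less: it
is enough that zero be a simple \emph{pole of the inverse} $M(s)^{-1}$. This
holds on every digraph, and it comes at no extra cost, because the inequality
that locates the nonzero roots also bounds $sM(s)^{-1}$ for real $s>0$.

The contributions of this paper are: i) a proof of the whole of
\cite[Theorem 1]{SBP}, rate included, whose only analytic prerequisites are the
existence and uniqueness of solutions, Gronwall's inequality, Fourier inversion
and elementary complex analysis; ii) as an intermediate step, the convergence of
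the state derivatives at the same rate on an arbitrary digraph; iii) a proof,
for symmetric positive definite weight matrices, of the vector version
\cite[Theorem 2]{SBP}, whose proof is omitted there.

Each ingredient is classical, and only their combination is claimed here. The
inequality is the bound of Ahlberg--Nilson and Varah for diagonally dominant
matrices \cite{AN,Varah}. Its use on the positive axis imitates the resolvent
bound for Markov generators. Without delays, that bound and the convergence on
arbitrary digraphs are well known; see, e.g., \cite{CA,VK}. Shifting the
inversion contour is the usual method for delay equations \cite{BC,HVL}, and the
minimum principle is the usual one for Markov chains.

Section \ref{sec:model} describes the model. Section \ref{sec:main} states the
results and discusses the roles of delays and topology, and Section
\ref{sec:concl} concludes. The proofs are in the appendices.

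\section{Reaching Consensus Through Self-Synchronization}\label{sec:model}

\subsection{How the Nodes Interact}

There are $N$ nodes, whose states obey
\begin{equation}\label{sys}
\begin{aligned}
\dot x_i(t)&=g_i+\frac{K}{c_i}\sum_{j=1}^N a_{ij}
\bigl(x_j(t-\tau_{ij})-x_i(t)\bigr), && t>0,\\
x_i(t)&=\phi_i(t), && -\tau\le t\le 0,
\end{aligned}
\end{equation}
with $a_{ii}=0$ and $\tau=\max_{i,j}\tau_{ij}$. The input $g_i$ is an arbitrary
real number; in \cite{SBP} it is a function $g_i(y_i)$ of the local measurement.

The digraph $\G$ has an edge from $j$ to $i$ when $a_{ij}>0$. Node $k$
\emph{reaches} node $l$ if $k=l$ or a directed path leads from $k$ to $l$, and a
\emph{root node} is one that reaches every node. The digraph is
\emph{quasi-strongly connected} (QSC) if any two nodes are reached from a common
node. Its Laplacian $L$ is given by $(Lv)_i=\sum_j a_{ij}(v_i-v_j)$. We write
$\one$ for the all-ones vector and $e_k$ for the $k$-th unit vector. The symbol
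$\|\cdot\|$ denotes the maximum norm and the matrix norm it induces.

Put $C=\operatorname{diag}(c_1,\dots,c_N)$ and $d_i=K\sum_j a_{ij}$, and define
the operator $\D$ and its characteristic matrix $M(s)$ by
\begin{align*}
(\D u)_i(t)&=c_i\dot u_i(t)+d_iu_i(t)-K\sum_j a_{ij}u_j(t-\tau_{ij}),\\
(M(s)v)_i&=(c_is+d_i)v_i-K\sum_j a_{ij}e^{-s\tau_{ij}}v_j .
\end{align*}
The differential equation in (\ref{sys}) is then $\D x=Cg$, and the
characteristic function of \cite{SBP} is $p(s)=\det(C^{-1}M(s))$. We set
\[
r=\sup\{\re s:\ p(s)=0,\ s\ne0\},\qquad \sup\emptyset=-\infty .
\]

\subsection{Self-Synchronization}

Following \cite{SBP}, agreement is required of the derivatives only.

\begin{definition}
A \emph{synchronized state} is a solution $x^\star$ of $\D x=Cg$ with
$\dot x^\star\equiv\omega^\star\one$ for some $\omega^\star\in\R$. System
(\ref{sys}) \emph{globally synchronizes} if such a state exists and
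$\dot x(t)\to\omega^\star\one$ as $t\to\infty$, for every initial condition
$\phi$.
\end{definition}

\section{Necessary and Sufficient Conditions for Self-Synchronization}
\label{sec:main}

The next statement is \cite[Theorem 1]{SBP}. We make the quantifier on the
inputs explicit, and we do not require the initial conditions to be
differentiable.

\begin{theorem}\label{thm:main}
Let $\gamma\in\R^N$ be a nonzero vector with $\gamma^TL=0$ (one exists because
$L\one=0$). Assume that:
\begin{description}
\item[a1] $K>0$, $c_i>0$ and $a_{ij}\ge0$ for all $i,j$;
\item[a2] the delays $\tau_{ij}\ge0$ are constant and finite;
\item[a3] the initial conditions are continuous.
\end{description}
Then, whatever the delays, system (\ref{sys}) globally synchronizes for every
$g\in\R^N$ if and only if $\G$ is QSC. More precisely:
\begin{enumerate}
\item If $\G$ is QSC, then, after a change of sign of $\gamma$ if needed,
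$\gamma_i>0$ at the root nodes and $\gamma_i=0$ at all other nodes. The
consensus value is
\begin{equation}\label{value}
\omega^\star=\frac{\sum_i\gamma_ic_ig_i}
{\sum_i\gamma_ic_i+K\sum_{i,j}\gamma_ia_{ij}\tau_{ij}} .
\end{equation}
Moreover $r<0$, and every solution satisfies
$\|\dot x(t)-\omega^\star\one\|=O(e^{\rho t})$ for every $\rho\in(r,0)$.
\item If $\G$ is not QSC, there is a node $k$ such that, once the initial
condition and the inputs $g_i$, $i\ne k$, are fixed, the derivatives have a
common limit for at most one value of $g_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:proof}.
\end{proof}

For vector observations, $x_i$ and $g_i$ belong to $\R^n$ and the factor $K/c_i$
in (\ref{sys}) becomes $KQ_i^{-1}$. The objects $C$, $\D$, $M$, $p$ and $r$ are
defined as before with the matrix $Q_i$ in place of $c_i$, and the consensus
value is a vector in $\R^n$.

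\begin{theorem}\label{thm:vec}
Assume \textbf{a1}--\textbf{a3}, with symmetric positive definite matrices $Q_i$
in place of the $c_i$. The vector system globally synchronizes for all inputs if
and only if $\G$ is QSC. In that case $r<0$ and
$\dot x_i(t)=\omega^\star+O(e^{\rho t})$ for all $i$ and all $\rho\in(r,0)$,
where, with $\gamma$ as in Theorem \ref{thm:main},
\begin{equation}\label{valuevec}
\omega^\star=\Bigl(\sum_i\gamma_iQ_i+K\sum_{i,j}\gamma_ia_{ij}\tau_{ij}\,I_n
\Bigr)^{-1}\sum_i\gamma_iQ_ig_i .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{app:vec}.
\end{proof}

\subsection{Role of the propagation delays}

In \cite{SBP}, the simplicity of the root $s=0$ of $p$ is inferred directly from
the simplicity of the zero eigenvalue of $L$. Since $p'(0)$ depends on the
delays, that inference calls for a further computation, such as the one in
\cite{Atay16}. Our proof has no such step. The bound on $sM(s)^{-1}$ uses only
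the inequality $e^{-s\tau_{ij}}\le1$ for $s>0$.

\subsection{Role of the network topology}

By Lemma \ref{lem:conv} below, on any digraph $\dot x(t)$ tends to a vector
$\omega$ with $L\omega=0$. Connectivity serves only to make the entries of
$\omega$ equal. Special inputs may have the same effect. For instance, let $N=3$,
let the only edges be $1\to3$ and $2\to3$, and let $g_1=g_2$. Then
$\omega=g_1\one$ for all delays and initial conditions, although $\G$ is not
QSC. Necessity must therefore refer to general inputs, as it does in the proof
given in \cite{SBP}. Part 2 of Theorem \ref{thm:main} makes this precise.

\subsection{Asymptotic convergence rate}

By Lemma \ref{lem:res} below, if $p$ has a nonzero root, then the supremum
defining $r$ is attained and negative. Hence
$r=-\min\{|\re s|:p(s)=0,\ s\ne0\}$, which is the rate stated in \cite{SBP}. No
smaller exponent is valid for all solutions. Indeed, if $\re s=r$ and $M(s)v=0$
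with $v\neq 0$, then the real or the imaginary part of $e^{st}v$ can be added to
any solution.

\section{Concluding remarks}\label{sec:concl}

We have reproved the theorem of \cite{SBP} by establishing convergence first and
looking at the digraph afterwards. In this order, the synchronized state need
not be constructed, since it is the asymptote of any trajectory. Likewise, the
sign pattern of $\gamma$, an input to the earlier proofs, becomes a consequence
of the formula for the consensus value. The method relies on the Laplace
transform, so it is confined to constant weights and delays, as is the theorem
itself.

\appendix

\section{Directed Graphs}\label{app:graphs}

\begin{lemma}\label{lem:min}
(i) $\G$ is QSC if and only if it has a root node.
(ii) If $k$ is a root node and $v\in\R^N$ satisfies $Lv\ge0$ entrywise, then
$v_k=\min_i v_i$.
\end{lemma}

\begin{proof}
(i) In a QSC digraph, take a node $k$ that reaches as many nodes as possible. If
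it missed a node $l$, a node reaching both $k$ and $l$ would reach more. The
converse is clear.

(ii) Let $v_i$ be minimal. The sum $\sum_ja_{ij}(v_i-v_j)\ge0$ has no positive
term, so $v_j=v_i$ whenever $a_{ij}>0$. Repeat this backwards along a path from
$k$ to $i$.
\end{proof}

\section{Preliminary Results Valid on Every Digraph}\label{app:prelim}

In this appendix we assume \textbf{a1}--\textbf{a3} and nothing about $\G$. We
use two standard facts. First, (\ref{sys}) has a unique continuous solution on
$[-\tau,\infty)$ \cite{HVL}. Second, let $w$ be continuous on $\R$, zero for
$t\le0$, and $O(e^{\beta t})$ as $t\to\infty$. If its Laplace transform
$\hat w(s)=\int_0^\infty e^{-st}w(t)\,dt$ is absolutely integrable on a line
$\re s=\sigma>\beta$, then
$w(t)=\frac1{2\pi\mathrm{i}}\int_{\re s=\sigma}e^{st}\hat w(s)\,ds$. This is
Fourier inversion \cite[Ch.~9]{Rudin} applied to $e^{-\sigma t}w(t)$.

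\begin{lemma}\label{lem:res}
(i) In every half-plane $\re s\ge\rho$, we have $\|M(s)^{-1}\|=O(1/|s|)$ as
$|s|\to\infty$, and $p$ has finitely many roots.
(ii) $r<0$.
(iii) $M(s)^{-1}$ has at most a simple pole at $s=0$.
\end{lemma}

\begin{proof}
Given $v\in\mathbb{C}^N$, look at the entry $(M(s)v)_i$ for an index with
$|v_i|=\|v\|$. The triangle inequality gives
\begin{equation}\label{key}
\|M(s)v\|\ge\delta(s)\|v\|,\qquad
\delta(s)=\min_i\Bigl(|c_is+d_i|-K\sum_ja_{ij}e^{-\tau_{ij}\re s}\Bigr).
\end{equation}
So $M(s)$ is invertible, with $\|M(s)^{-1}\|\le1/\delta(s)$, wherever
$\delta(s)>0$. Put $c=\min_ic_i$.

(i) For $\re s\ge\rho$ we have $\delta(s)\ge c|s|-\text{const}$. This gives the
estimate. It also confines the roots of the entire function $p$ in this
half-plane to a bounded set, so they are finite in number.

(ii) For $\re s\ge0$, the term subtracted in (\ref{key}) is at most $d_i$, while
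$|c_is+d_i|>d_i$ unless $s=0$. Thus all nonzero roots have $\re s<0$, and $r<0$
by (i).

(iii) For real $s>0$ we have $\delta(s)\ge cs$, so $\|sM(s)^{-1}\|\le1/c$. The
entries of $sM(s)^{-1}$ are meromorphic by Cramer's rule. As they stay bounded
when $s\downarrow0$, they have no pole at $0$.
\end{proof}

\begin{lemma}\label{lem:conv}
For every solution $x$ of (\ref{sys}) there are $\omega,\xi\in\R^N$ such that,
for every $\rho\in(r,0)$,
\begin{equation}\label{asym}
\dot x(t)=\omega+O(e^{\rho t}),\qquad x(t)=\omega t+\xi+O(e^{\rho t}).
\end{equation}
Moreover, $x^\star(t)=\omega t+\xi$ solves $\D x^\star=Cg$, and $L\omega=0$.
\end{lemma}

\begin{proof}
By (\ref{sys}), $x$ is $C^1$ for $t>0$, hence $C^2$ for $t>\tau$ and $C^3$ for
$t>2\tau$, where $\D\dot x=0$. Gronwall's inequality, applied to
$1+\max_{[-\tau,t]}\|x\|$, gives $x=O(e^{\beta t})$ for some $\beta>0$. By
(\ref{sys}), the same bound holds for $\dot x$ and $\ddot x$.

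Choose $w\in C^2(\R,\R^N)$ equal to $0$ for $t\le0$ and to $\dot x$ for large
$t$. Then $f=\D w$ is $C^1$, with compact support in $[0,\infty)$. Its transform
$\hat f$ is therefore entire and, by one integration by parts, $O(1/|s|)$ in
$\re s\ge\rho$. For $\re s>\beta$ we have $M(s)\hat w(s)=\hat f(s)$, so $\hat w$
agrees there with
\[
F(s)=M(s)^{-1}\hat f(s).
\]
By Lemma \ref{lem:res}, $F$ is holomorphic in $\re s>r$ except for at most a
simple pole at $0$, and $F(s)=O(|s|^{-2})$ as $|s|\to\infty$ in $\re s\ge\rho$.
We may thus invert the transform and move the line of integration across $0$.
With $\omega$ the residue of $F$ at $0$,
\[
w(t)=\frac1{2\pi\mathrm{i}}\int_{\re s=\beta+1}e^{st}F(s)\,ds
=\omega+\frac1{2\pi\mathrm{i}}\int_{\re s=\rho}e^{st}F(s)\,ds
=\omega+O(e^{\rho t}).
\]
This is the first estimate in (\ref{asym}), and it shows that $\omega$ is real.
The second follows by integration.

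By (\ref{asym}), $\D x^\star-Cg=\D(x^\star-x)$ tends to zero. It is an affine
function of $t$, so it vanishes identically. Its slope is $KL\omega$, whence
$L\omega=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

Let $S_l$ be the set of nodes that reach $l$. No edge enters $S_l$ from outside,
so the equations indexed by $S_l$ form a system of type (\ref{sys}) on their
own. Let $z^k$ be the solution of (\ref{sys}) with $g=e_k$ and $\phi=0$. By
uniqueness for the system on $S_l$,
\begin{equation}\label{silent}
z^k_l\equiv0\quad\text{if $k$ does not reach $l$.}
\end{equation}

\subsection{Sufficiency}\label{app:suff}

Let $\G$ be QSC. By Lemma \ref{lem:min}(i) it has a root node.

\medskip\noindent\textbf{Step 1: Agreement and rate.}
Take any solution $x$, with $\omega$, $\xi$ and $x^\star$ as in Lemma
\ref{lem:conv}. Since $L\omega=0$, Lemma \ref{lem:min}(ii) applies to both
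$\omega$ and $-\omega$. Hence $\omega=\omega^\star\one$ for some
$\omega^\star\in\R$. Thus $x^\star$ is a synchronized state, and (\ref{asym})
gives the stated rate.

\medskip\noindent\textbf{Step 2: The consensus value.}
The equation $\D x^\star=Cg$ now reads
\begin{equation}\label{balance}
\omega^\star m+KL\xi=Cg,\qquad m_i=c_i+K\sum_ja_{ij}\tau_{ij}>0 .
\end{equation}
Therefore $\omega^\star\gamma^Tm=\gamma^TCg$. This holds for every input, and
the choice $g=\gamma$ shows that $\gamma^Tm\ne0$. We obtain (\ref{value}). In
particular $\omega^\star$ does not depend on $\phi$, so the system globally
synchronizes.

\medskip\noindent\textbf{Step 3: The weights.}
Choose the sign of $\gamma$ so that $\gamma^Tm>0$, and take $g=e_k$. Then
$\omega^\star=c_k\gamma_k/\gamma^Tm$ has the sign of $\gamma_k$. If $k$ is not a
root node, (\ref{silent}) gives $\omega^\star=0$. If $k$ is a root node, suppose
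that $\omega^\star\le0$. Then (\ref{balance}) gives $L\xi\ge0$ and $(L\xi)_k>0$.
But $\xi_k$ is minimal by Lemma \ref{lem:min}(ii), so $(L\xi)_k\le0$, a
contradiction. Hence $\omega^\star>0$, and part 1 is proved.

\subsection{Necessity}\label{app:nec}

Let $\G$ not be QSC, and choose $k$ with $|S_k|$ as small as possible. For
$j\in S_k$ we have $S_j\subseteq S_k$, hence $S_j=S_k$ and $k\in S_j$. So $k$ is
a root node of the subnetwork $S_k$, and Step 3 applied to that subnetwork gives
$\lim\dot z^k_k(t)>0$. On the other hand, $k$ is not a root node of $\G$, so
$z^k_l\equiv0$ for some $l$ by (\ref{silent}). Adding $\alpha$ to $g_k$ adds
$\alpha z^k$ to the solution. Consequently $\dot x_k-\dot x_l\to0$ for at most
one value of $g_k$. This proves part 2 and completes the proof. \qed

\section{Proof of Theorem \ref{thm:vec}}\label{app:vec}

Use the norm $\|v\|=\max_i|v_i|$, where $|\cdot|$ is the Euclidean norm on
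$\mathbb{C}^n$. Since $Q_i$ is orthogonally diagonalizable,
\[
|(sQ_i+d_iI_n)v_i|\ge\min_\lambda|\lambda s+d_i|\,|v_i|,
\]
where $\lambda>0$ runs over the eigenvalues of $Q_i$. So (\ref{key}) holds with
the minimum taken also over these eigenvalues, in place of $c_i$. Lemmas
\ref{lem:res} and \ref{lem:conv} follow as before, with $L$ acting on each of
the $n$ coordinates separately.

If $\G$ is QSC, Step 1 applies to each coordinate, and (\ref{balance}) becomes
\[
\Bigl(Q_i+K\sum_ja_{ij}\tau_{ij}I_n\Bigr)\omega^\star
+K\sum_ja_{ij}(\xi_i-\xi_j)=Q_ig_i .
\]
Multiply by $\gamma_i$ and sum over $i$, so that the terms in $\xi$ cancel. By
Theorem \ref{thm:main} we may take $\gamma\ge0$, and then the matrix multiplying
$\omega^\star$ is positive definite. This gives (\ref{valuevec}), independently
of $\phi$.

If $\G$ is not QSC, take $k$ and $l$ as in Appendix \ref{app:nec}, with
$\phi=0$, $g_k\ne0$ and all other inputs zero. Formula (\ref{valuevec}) for the
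subnetwork $S_k$ gives $\lim\dot x_k(t)\ne0$, whereas $x_l\equiv0$. \qed

\end{document}
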